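# The Cost of Certifying Heterogeneous Perturbations: Tight Bounds for Hybrid Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid randomized smoothing certifies a classifier against $d$ token edits combined with an $\ell_2$ image perturbation of radius $\epsilon$. Gaussian noise of scale $\sigma$ reduces the Neyman–Pearson problem of each text attack to a scalar equation, but the worst attack is found only by enumeration or by symmetry of the text kernel. We determine how much the Gaussian component helps with this search. For arbitrary token-wise kernels, clean score $p_A$, threshold $\tau$, relative slack $\delta$ and bounded $\epsilon/\sigma$, we give a certifier whose running time is polynomial in the input size times $\exp(O(E))$, where

$$E=\frac{\sigma}{\epsilon}\,\log\frac{2d}{\delta\tau(1-p_A)}\;\log^{3/2}\frac{2d}{\delta}.$$

Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor once $\delta$ is small enough relative to the other parameters. In particular, for problem size $N$ and inverse-polynomial parameters, certification at a fixed positive radius takes time $N^{\Theta(\log^{3/2}N)}$, whereas at radius zero it is NP-hard. Superpolynomial hardness persists for suffix attacks and kernels arbitrarily close to the uniform kernel.

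## 1 Introduction

Randomized smoothing turns the probability of a decision under noise into a robustness guarantee (Cohen et al., 2019; Lee et al., 2019). Delattre et al. (2026) extend it to inputs made of tokens and an image. Their central observation is that the continuous modality regularizes the discrete one. After Gaussian noise is added, the fractional knapsack of a fixed text attack becomes a smooth equation in one unknown.

A certificate must also minimize over text attacks. For uniform and absorbing kernels all attacks with the same number of edits are equivalent, and Delattre et al. evaluate just one. For other kernels their procedure enumerates the attacks, of which there are at least $|\mathcal V|^d$ for a vocabulary $\mathcal V$. This affects, for example, kernels that favor replacement by similar or frequent tokens.

We ask whether the Gaussian component also regularizes this outer minimization, and whether the hybrid certificate can therefore be made efficient for every token-wise kernel. The Gaussian does lower the complexity, from NP-hard to quasi-polynomial. Under the Exponential Time Hypothesis (ETH), it cannot lower it further. Our contributions are the following.

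- **A tight lower bound.** In Section 4.1 we show that no certifier runs in time $\mathrm{poly}\cdot\exp(o(E))$. The bound tracks the image radius, the threshold and the slack jointly, and it covers the very small thresholds used in safety filtering.
- **A matching certifier.** In Section 4.2 we give a deterministic, sound procedure for arbitrary token-wise kernels that runs in time $\mathrm{poly}\cdot\exp(O(E))$. The degree of the polynomial does not depend on $d$.
- **The roles of continuity and symmetry.** We separate hybrid from text-only certification. We also show that the efficiency of the uniform kernel does not extend to any fixed neighborhood of it.

## 2 Related Works

**Discrete and Hybrid Smoothing.** Lee et al. (2019) compute tight discrete certificates by sorting likelihood ratios. Chen et al. (2025) give grouped knapsack solvers for uniform and absorbing kernels, and Ye et al. (2020) obtain a closed form for uniform noise on synonym sets. Delattre et al. (2026) add a Gaussian modality. These methods are efficient because the structure of the kernel identifies the worst attack. We know of no earlier lower bound for the hybrid problem.

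**Evaluating a Fixed Pair of Distributions.** The certificate of one attack is a tensor product of trade-off functions (Dong et al., 2022). Exact evaluation of discrete products is #P-hard (Murtagh & Vadhan, 2016; Bhattacharyya et al., 2023), but approximation takes polynomial time (Gopi et al., 2021; Feng et al., 2024). Our lower bound holds at accuracies for which each single attack is easy to evaluate. Dominating pairs (Zhu et al., 2022) avoid the search over attacks, but can lose tightness under composition (Lebeda et al., 2024).

**Selecting Observations.** Finding the worst attack amounts to choosing the most informative observations for a binary test. Related selection problems are hard for correlated Gaussian sensors (Bajovic et al., 2011) and in graphical models (Krause & Guestrin, 2009). In our problem the observations are independent, and the complexity is governed by one additional Gaussian observation.

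**Borrowed Techniques.** Our algorithm trims a dynamic program, as in Ibarra & Kim (1975). Li & Deshpande (2011) and Daskalakis & Papadimitriou (2015) use short summaries of independent sums in a similar way, and Feng et al. (2024) use a metric on likelihood ratios that is stable under products. Our covering lemma is a relative-error version of entropy bounds for Gaussian mixtures (Ghosal & van der Vaart, 2001; Zhang, 2009), and the power $3/2$ already appears in Zhang's bound. The passage from satisfiability to vector sums is standard (Pătraşcu & Williams, 2010; Abboud et al., 2014). The main new step embeds vector sums into a single text kernel, densely enough to match the covering bound.

## 3 From One Attack to the Worst Attack: What Breaks without Symmetry

**The Hybrid Certificate.** Let $x_1\in\mathcal V^L$ be the clean text. Position $i$ is resampled independently from $K_i(\cdot\mid x_{1,i})$, where $K_i$ is a stochastic matrix on $\mathcal V$. The image receives independent noise $\mathcal N(0,\sigma^2I)$.

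An *attack* is a text $y$ that differs from $x_1$ in at most $d$ positions, where $1\le d\le L$. In a *suffix instance*, $L=d$, all the $K_i$ are equal, and $x_1$ consists of padding tokens.

The worst image perturbation has norm $\epsilon$, and only the noise along it matters (Delattre et al., 2026). The image therefore contributes the pair of distributions

$$\mathcal G_\mu=(\mathcal N(0,1),\mathcal N(\mu,1)),\qquad \mu=\epsilon/\sigma .$$

The clean and attacked distributions form the pair

$$\mathcal E_y=\bigotimes_{i=1}^L\big(K_i(\cdot\mid x_{1,i}),\,K_i(\cdot\mid y_i)\big)\otimes\mathcal G_\mu .$$

Write $q=1-p_A$. The Neyman–Pearson value of a pair $\mathcal E=(P,Q)$ and the hybrid certificate are

$$V_{\mathcal E}(q)=\min\{\mathbb E_Qh:\ 0\le h\le1,\ \mathbb E_P(1-h)\le q\},\qquad p_{\rm adv}(q)=\min_yV_{\mathcal E_y}(q).$$

We call $\mathbb E_P(1-h)$ and $\mathbb E_Qh$ the two *errors* of the test $h$.

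**The Computational Problem.** An instance $I$ of CERT consists of the kernels, $x_1$, $d$, and numbers $\mu\ge0$, $q,\tau\in(0,1)$ and $\delta\in(0,1/2]$. All numbers are rational, and $|I|$ is the bit length. An algorithm must

- **abstain** if $p_{\rm adv}(q)\le\tau$;
- **certify** if $p_{\rm adv}((1+\delta)q)>(1+\delta)\tau$.

Either answer is allowed otherwise. Thus the algorithm is always sound, and it is tight up to a factor $1+\delta$ in the two errors.

**Counterexample (No Canonical Attack).** Take $\mu=0$ and a clean row $(\frac12,\frac12,0)$. The replacement rows $(1,0,0)$ and $(\frac14,\frac14,\frac12)$ have values $(1-2q)_+$ and $(1-q)/2$. The worse of the two changes at $q=1/3$, so replacements cannot be ranked in advance.

**Overlap Curves.** For $\mathcal E=(P,Q)$, define

$$B_{\mathcal E}(t)=\int\min(e^t\,dP,\,dQ),\qquad B_{\mathcal E}(-\infty)=0.$$

The *overlap* $B_{\mathcal E}(0)$ is the least possible sum of the two errors. We use two standard facts, proved in Appendix A.1.

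**Lemma 3.1.**

(a) *For $q,\tau>0$, we have $V_{\mathcal E}(q)\le\tau$ if and only if $B_{\mathcal E}(t)\le\tau+qe^t$ for all $t$.*

(b) *Let $\mathcal F=(P',Q')$, and let $\Lambda\in(-\infty,\infty]$ have the law of $\log(dQ'/dP')$ under $Q'$. Then $B_{\mathcal E\otimes\mathcal F}(t)=\mathbb E\,B_{\mathcal E}(t-\Lambda)$ and $\mathbb Ee^{-\Lambda}\le1$.*

## 4 The Complexity of Hybrid Certification

Fix any bound $M$ on $\mu$. All constants may depend on $M$. For $0<\mu\le M$, put

$$b=\log\frac{2d}{\delta},\qquad R=\log\frac{2d}{\delta\tau q},\qquad E=\frac{R\,b^{3/2}}{\mu}.$$

We use ETH in the form given by the sparsification lemma (Impagliazzo et al., 2001): for some $\alpha>0$, no algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $O(2^{\alpha n})$.

### 4.1 Matching Upper and Lower Bounds

**Theorem 4.1 (Upper bound).** *For $0<\mu\le M$, CERT can be solved deterministically in time $|I|^{O(1)}\exp(O(E))$.*

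The main result is that an instance with exponent $E$ can encode a formula with $\Omega(E)$ clauses.

**Theorem 4.2 (Lower bound).** *There is $\gamma>0$, and for every $d\ge2$ there is $C_d$, with the following property. Suppose we are given a 3-CNF formula with $n\ge1$ clauses and rationals $0<\mu\le M$, $0<\delta\le1/2$ and $0<q=\tau\le1/C_d$ such that $E\ge C_dn$ and*

$$\frac1\mu\log\frac1{\delta\tau}\le\delta^{-\gamma}.\tag{1}$$

*Then one can construct a suffix instance with these parameters and budget $d$, on which CERT must abstain if the formula is satisfiable and must certify otherwise. The construction takes time polynomial in $2^{n/d}$, $e^R$ and the length of its input. The degree does not depend on $d$.*

Call a sequence of parameters $(\mu_k,\delta_k,q_k=\tau_k)$ *admissible* if it is computable in time $\mathrm{poly}(k)$, satisfies (1) and $0<\mu_k\le M$, has $\tau_k\to0$, and has $E=\Theta(k)$ for each fixed $d$.

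**Corollary 4.3 (Optimality).** *Assume ETH. There is $c>0$ such that, for every sufficiently large $d$ and along every admissible sequence, CERT on suffix instances with budget $d$ cannot be solved in time $|I|^{cd}\exp(o(E))$. In particular, CERT cannot be solved in time $|I|^{O(1)}\exp(o(E))$.*

Enumeration takes time $|I|^{O(d)}e^{O(R)}$. Up to constants in the exponents, a certifier must therefore pay either for enumeration or for the factor $\exp(E)$.

**Theorem 4.4 (Continuity and symmetry).** *Let $N=|I|+1/(\delta\tau q)$.*

(a) *For every fixed rational $\mu>0$, CERT can be solved in time $N^{O(\log^{3/2}N)}$. Under ETH it cannot be solved in time $N^{o(\log^{3/2}N)}$.*

(b) *For $\mu=0$, CERT is NP-hard even when $N$ is polynomial in $|I|$.*

(c) *Fix rationals $\mu>0$ and $\beta,\eta\in(0,1)$. Under ETH, CERT cannot be solved in time $|I|^{O(1)}\exp(o(E))$ even if every row of the kernel is within total variation $\eta$ of the corresponding row of the uniform kernel with corruption rate $\beta$.*

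*All three lower bounds hold for suffix instances with strictly positive kernels.*

The proofs are in Appendices A.1–A.4.

**Where the Exponent Comes From.** Only log-likelihood ratios in a window of length $O(R)$ affect the certificate. Gaussian noise damps frequency $\omega$ on this axis by $e^{-\mu^2\omega^2/2}$, so frequencies up to order $\sqrt b/\mu$ remain visible at slack $\delta$. This leaves about $R\sqrt b/\mu$ coordinates, each carrying about $b$ bits. The algorithm stores one attack for each possible description of this length. The lower bound shows that a kernel can make a constant fraction of these bits encode a formula.

**Small Safety Thresholds.** Take $q=\tau$ and fix $\mu$ and $d$. For constant slack, the factor $\exp(O(E))$ is polynomial in $1/\tau$. At slack $\delta\asymp(\log\frac1\tau)^{-2/\gamma}$, Corollary 4.3 applies and the optimal factor is already superpolynomial:

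$$(1/\tau)^{\Theta((\log\log(1/\tau))^{3/2})}.$$

At $\delta=\tau$ it is $\exp(\Theta(\log^{5/2}\frac1\tau))$.

**Certified Radii.** In our hard instances, the certified image radius is at most $\epsilon$ for satisfiable formulas and at least $\epsilon+\Omega(\delta\sigma)$ otherwise (Appendix A.5). The lower bounds thus also apply to computing the radius to within a small constant times $\delta\sigma$.

### 4.2 Implementation of the Certifier

Set $\theta=q\tau$, $\xi=\delta/(60d)$ and $T=\log(1/(\theta\xi))$. Define

$$F_{\mathcal E}(t)=\log\big(B_{\mathcal E}(t)+\theta(1+e^t)\big),\qquad F_*(t)=\log\big(\tau+qe^t+\theta(1+e^t)\big),$$

and write $F_y$ for $F_{\mathcal E_y}$. Let $\Gamma$ be a rational grid of $O(T/\xi)$ points that comes within $\xi$ of every point of $[-T,T]$.

1. **Tabulate.** For each attack $y$ encountered, compute a table $\hat F_y$ within $\xi$ of $F_y$ on $\Gamma$. Compute $\hat F_*$ to the same accuracy.
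2. **Initialize.** Set $\mathcal L_0=\{x_1\}$ and $\mathcal L_1=\dots=\mathcal L_d=\varnothing$.
3. **Extend and trim.** For $i=1,\dots,L$, and within each round for $k=d,\dots,1$, form every attack obtained from a member of $\mathcal L_{k-1}$ by changing position $i$. Add it to $\mathcal L_k$ unless its table is within $3\xi$, in maximum norm, of a table already in $\mathcal L_k$. Members are never removed.
4. **Decide.** Certify if every stored attack satisfies $\max_\Gamma(\hat F_y-\hat F_*)>\delta/6$. Otherwise abstain.

The procedure makes no calls to the base classifier beyond those used to bound $p_A$.

## 5 Conclusion

The Gaussian component of hybrid smoothing regularizes the search over text attacks as well as the Neyman–Pearson problem of each attack. It leaves $\exp(O(E))$ distinguishable attacks, and under ETH no algorithm improves on this exponent. Polynomial-time tight certification therefore requires structure in the text kernel, and being close to the uniform kernel is not enough.

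**Limitations.** The results are asymptotic, the constants are not optimized, and we report no experiments. The lower bound requires (1). We do not determine the complexity at constant slack with growing $d$. The hard kernels are constructed for the reduction, so particular natural families may be easier. Sound certifiers that give up tightness are not constrained by our bounds.

## Impact Statement

This work is theoretical. It concerns the cost of computing robustness guarantees and does not weaken existing certificates for symmetric kernels.

## A Appendix

Throughout, $W$ is a standard normal variable, with density $\phi$ and distribution function $\Phi$.

### A.1 Proof of Theorem 4.1

**Proof of Lemma 3.1.** Minimizing pointwise over $h$ gives

$$B(t)=\min_h\big[e^t\mathbb E_P(1-h)+\mathbb E_Qh\big]=\min_{q'\ge0}\big[e^tq'+V(q')\big].$$

This proves the forward implication in (a). Conversely, $V$ is convex and vanishes at $1$. If $V(q)>\tau$, it has a negative subgradient $-e^t$ at $q$, and then $B(t)=V(q)+qe^t>\tau+qe^t$.

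For (b), factor $dQ'$ out of the minimum and integrate over the first coordinate. The quantity $\mathbb Ee^{-\Lambda}$ is the mass of the part of $P'$ that is absolutely continuous with respect to $Q'$. ∎

Let $D(\mathcal E,\mathcal E')=\sup_t|F_{\mathcal E}(t)-F_{\mathcal E'}(t)|$. We record three properties.

- **(P1)** The functions $F_{\mathcal E}$ and $F_*$ are 1-Lipschitz. This is immediate from their definitions.
- **(P2)** For $|t|\ge T$, we have $B_{\mathcal E}(t)\le\min(1,e^t)\le\xi\theta(1+e^t)$. Hence $|F_{\mathcal E}-F_{\mathcal E'}|\le\xi$ and $F_{\mathcal E}\le F_*$ there.
- **(P3)** $D(\mathcal E\otimes\mathcal F,\mathcal E'\otimes\mathcal F)\le D(\mathcal E,\mathcal E')$. Indeed, for $u\ge0$ the inequality $F_{\mathcal E}\le F_{\mathcal E'}+u$ reads $B_{\mathcal E}\le e^uB_{\mathcal E'}+(e^u-1)\theta(1+e^t)$, which is preserved by Lemma 3.1(b).

**Lemma A.1 (Covering).** *The pairs of the form $\mathcal E\otimes\mathcal G_\mu$ can be partitioned into $\exp(O(E))$ classes of $D$-diameter at most $\xi$.*

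*Proof.* Put $f_0=\exp F_{\mathcal E}$ and $f=\exp F_{\mathcal E\otimes\mathcal G_\mu}$. Lemma 3.1(b) and $\mathbb Ee^{\mu W-\mu^2/2}=1$ give

$$f(t)=\mathbb Ef_0(t-\mu^2/2+\mu W).$$

Differentiating the Gaussian density gives

$$f^{(j)}(t)=\mu^{-j}\,\mathbb E\big[f_0(t-\mu^2/2+\mu W)\,\mathrm{He}_j(W)\big],$$

where the Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(W)^2=j!$. By (P1) and $\mu\le M$, the $L^1$ and $L^2$ norms of $f_0(t-\mu^2/2+\mu W)$ are both within a constant factor of $f_0(t)$. Cauchy–Schwarz therefore yields

$$|f^{(j)}(t)|\le C\mu^{-j}\sqrt{j!}\,f(t).\tag{2}$$

Let $k=\lceil C'\log(1/\xi)\rceil$ and $\ell=\mu\sqrt k/e^{3/2}$. Cover $[-T,T]$ by $J=\lceil T/\ell\rceil$ consecutive intervals of half-length $\ell$, with centers $t_1=-T+\ell,\dots,t_J$. By (2), (P1) and $k!\ge(k/e)^k$, Taylor's theorem gives, for $|u|\le1$,

$$\Big|\frac{f(t_i+\ell u)}{f(t_i)}-\sum_{j<k}c_{ij}u^j\Big|\le Ce^{\ell}\frac{(\ell/\mu)^k}{\sqrt{k!}}\le Ce^{\ell-k},\qquad |c_{ij}|\le C\frac{(\ell/\mu)^j}{\sqrt{j!}}\le Ce^k.$$

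Classify $f$ by rounding each $c_{ij}$ down to a multiple of $e^{-k}/k$, and each $\log f(t_i)$ down to a multiple of $\xi/2$.

For two functions in one class, the ratios $f(t_i+\ell u)/f(t_i)$ differ by at most $(2C+1)e^{\ell-k}$, and both are at least $e^{-\ell}$. Their logarithms thus differ by at most $(2C+1)e^{2\ell-k}$. Since $\ell\le M\sqrt k$, this is at most $\xi/2$ for large $C'$. Together with (P2), this bounds the diameter by $\xi$.

The rounded coefficients have $\exp(O(k^2))$ possibilities per interval. The rounded $\log f(t_1)$ has $O((T+\ell)/\xi)$ possibilities. By (P1), each later central value has $O((1+\ell)/\xi)$ possibilities given the preceding one. The logarithm of the number of classes is therefore

$$O(\log T+Jk^2)=O(\log T+k^2+Tk^{3/2}/\mu)=O(E),$$

because $T=O(R)$, $k=O(b)$, $b\le R$ and $\mu\le M$. ∎

We now analyze the procedure of Section 4.2.

**Step 1: Computing a table.** We have $B_{\mathcal E_y}(t)=\mathbb E\min(e^{t-\Lambda},1)$. Here $\Lambda$ is the sum of an $\mathcal N(\mu^2/2,\mu^2)$ variable and at most $d$ independent discrete variables, whose finite values are $O(|I|)$ in magnitude. The integrand is bounded by $1$ and is 1-Lipschitz in $\Lambda$.

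Round each summand to a grid whose step is a small multiple of $\xi\theta/d$, truncate the Gaussian, and convolve. This gives $B_{\mathcal E_y}(t)$ within $\xi\theta/4$, and hence $F_y(t)$ within $\xi$. A table costs $|I|^{O(1)}e^{O(R)}$.

**Step 2: Sizes of the lists.** Let $\hat D$ be the maximum distance between two tables. By (P1) and (P2),

$$\hat D-2\xi\le D\le\hat D+4\xi.$$

Members of one list are thus more than $\xi$ apart in $D$. Lemma A.1 bounds each list by $\exp(O(E))$, which proves the running time.

**Step 3: Every attack is represented.** We claim that, after round $i$, each attack with exactly $k$ edits, all in positions at most $i$, is within $7k\xi$ of a member of $\mathcal L_k$.

We use induction on $i$. Since nothing is removed, it suffices to consider an attack that edits position $i$. Undo that edit, and take a representative stored in $\mathcal L_{k-1}$ after round $i-1$. Applying the edit to both texts keeps their distance at most $7(k-1)\xi$, by (P3). The edited representative is formed in round $i$. It is either stored or within $3\xi+4\xi$ of a stored attack.

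**Step 4: The decision.** Suppose $p_{\rm adv}(q)\le\tau$. By Lemma 3.1(a), some attack has $F_y\le F_*$. Its representative has $\max_\Gamma(\hat F-\hat F_*)\le7d\xi+2\xi<\delta/6$, so the procedure abstains.

Suppose instead that $p_{\rm adv}((1+\delta)q)>(1+\delta)\tau$. Every attack then has a point $t$ with $B_{\mathcal E_y}(t)>(1+\delta)(\tau+qe^t)$. Since $\theta(1+e^t)\le\tau+qe^t$,

$$F_y(t)-F_*(t)>\log(1+\delta/2)\ge\delta/3.$$

By (P2), $|t|<T$. At a nearby grid point, $\hat F_y-\hat F_*>\delta/3-4\xi>\delta/6$. The procedure certifies. ∎

### A.2 Embedding Vector Sums into a Text Kernel

A finite set $A\subset\mathbb Z^m$ has a *zero $d$-sum* if some $d$ of its elements, with repetition allowed, sum to zero.

**Lemma A.2 (Vector sums).** *Given a 3-CNF formula with $n$ clauses and integers $d\ge2$ and $s\ge1$, one can construct a nonempty set $A\subset\{-U,\dots,U\}^m$ with*

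$$m=d+\lceil3n/s\rceil,\qquad U=\max(d,2^s),\qquad |A|\le d\,8^{\lceil n/d\rceil},$$

*which has a zero $d$-sum if and only if the formula is satisfiable. The time is polynomial in $n$, $d$, $s$ and $2^{n/d}$.*

*Proof.* Split the clauses into $d$ groups of at most $\lceil n/d\rceil$ clauses. For each group, list the assignments to its variables that satisfy it. If a list is empty, output a single unit vector. Otherwise create one vector for each listed assignment, as follows.

In the first $d$ coordinates, an assignment from group $i$ has $d-1$ in coordinate $i$ and $-1$ elsewhere. A sum of $d$ vectors vanishes on these coordinates exactly when each group is used once.

For each variable, and each two groups that are consecutive among those containing it, create a digit. The earlier group writes the variable's value in $\{0,1\}$, the later group writes minus its value, and all other groups write $0$. There are at most $3n$ digits. Pack them $s$ at a time into coordinates, with weights $1,2,\dots,2^{s-1}$.

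When each group is used once, every digit sum lies in $\{-1,0,1\}$. A packed coordinate then vanishes exactly when all its digit sums do. Zero sums therefore correspond to consistent satisfying assignments. ∎

Now fix such a set $A$, a value $\mu\in[0,M]$ and a spacing $\lambda>0$. Put

$$\Xi=d\,m\,U\,(\lambda+1/\lambda)\,e^{\mu^2/\lambda^2}\ \ge4 .$$

Choose an amplitude $0<\rho\le\Xi^{-C_0}$, where $C_0=C_0(M)\ge3$ is a sufficiently large constant, and set $\Delta=\rho^{5/2}$. Define

$$w(\omega)=\frac{e^{-\mu^2(\omega^2+1/4)/2}}{2\pi(\omega^2+1/4)},\qquad G(\omega)=1+\rho U\sum_{j=1}^m\cos(j\lambda\omega),\qquad Z=\int_{\mathbb R}wG^d\,d\omega.$$

**Proposition A.3 (Embedding).** *We have $\Phi(-M/2)\le Z\le2$. Let $\tau,\beta\in(0,1)$ be rationals such that $\kappa=(2\tau e^{-5\Delta}/Z)^{1/d}$ satisfies*

$$\kappa\,\big(1+3\rho\,\Xi\,e^{m\lambda/2}\big)\le\beta.\tag{3}$$

*Then there is a suffix instance with budget $d$ and a strictly positive kernel such that:*

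1. *if $A$ has a zero $d$-sum, then $p_{\rm adv}(\tau)\le\tau$;*
2. *otherwise, every attack has overlap greater than $2(1+\Delta)\tau$.*

*It can be constructed in time polynomial in $|A|$, $1/\rho$, $1/\tau$, $e^{m\lambda}$ and the description length of the parameters.*

Take $q=\tau$ and any $\delta\le\Delta$. In case 1, CERT must abstain. In case 2, a test with first error at most $(1+\delta)\tau$ has second error greater than $(1+\delta)\tau$, so CERT must certify.

*Proof.*

**Step 1: Ideal token pairs.** Put $\zeta=2\rho Um$, so that $d\zeta\le\rho\Xi\le1/16$. Then $G^j\in[1/2,2]$ for $0\le j\le d$. Let $\langle\cdot\rangle$ and $\mathrm{Var}$ denote the mean and variance under the probability density $wG^d/Z$. For $a\in A$, define

$$X_a(\omega)=\frac{\rho}{G(\omega)}\sum_{j=1}^ma_j\cos(j\lambda\omega),\qquad \kappa_a=\kappa\exp\Big(-\langle X_a\rangle+\tfrac12\langle X_a^2\rangle\Big).$$

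Note that $|X_a|\le\zeta$. Define nonnegative weights

$$\nu_a(0)=\kappa_a,\qquad \nu_a(\pm j)=\tfrac12\kappa_a\rho\,(U+a_j)\quad(1\le j\le m).$$

They satisfy

$$\sum_{j=-m}^m\nu_a(j)e^{\mathrm ij\lambda\omega}=\kappa_aG(\omega)\big(1+X_a(\omega)\big).\tag{4}$$

The *ideal pair* $(P_a,Q_a)$ has shared outcomes $j\in\{-m,\dots,m\}$ with

$$P_a(j)=\nu_a(j)e^{-j\lambda/2},\qquad Q_a(j)=\nu_a(j)e^{j\lambda/2}.$$

Each distribution puts its remaining mass on a private outcome, to which the other gives mass zero. This is possible because, by (3), the total shared mass under either distribution is at most

$$\kappa e^{2\zeta}(1+\zeta e^{m\lambda/2})\le\kappa(1+5\zeta e^{m\lambda/2})\le\beta.$$

**Step 2: A Fourier formula for the overlap.** We use the identities

$$\sqrt{\phi(x)\phi(x-\mu)}=e^{-\mu^2/8}\phi(x-\mu/2),\qquad e^{-|u|/2}=\int\frac{e^{\mathrm i\omega u}\,d\omega}{2\pi(\omega^2+1/4)}.$$

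For every real $u$, they give

$$\int\min\big(e^{-u/2}\phi(x),\,e^{u/2}\phi(x-\mu)\big)\,dx=e^{-\mu^2/8}\,\mathbb Ee^{-|u+\mu W|/2}=\int w(\omega)e^{\mathrm i\omega u}\,d\omega.\tag{5}$$

At $u=0$ we get $\int w=2\Phi(-\mu/2)$, which proves the bounds on $Z$.

Fix $a^1,\dots,a^d\in A$, and let $\mathsf O$ be the overlap of $\bigotimes_i(P_{a^i},Q_{a^i})\otimes\mathcal G_\mu$. Only tuples $(j_1,\dots,j_d)$ of shared outcomes contribute. Apply (5) with $u=\lambda\sum_ij_i$, multiply by $\prod_i\nu_{a^i}(j_i)$, and sum using (4). The result is

$$\mathsf O=Z\,\prod_i\kappa_{a^i}\cdot\Big\langle\prod_i(1+X_{a^i})\Big\rangle.$$

**Step 3: The overlap measures the sum of the vectors.** Let $S=\sum_iX_{a^i}$. With absolute implied constants,

$$\prod_i(1+X_{a^i})=1+S+\tfrac12\Big(S^2-\sum_iX_{a^i}^2\Big)+O((d\zeta)^3).$$

Averaging and taking logarithms gives

$$\log\Big\langle\prod_i(1+X_{a^i})\Big\rangle=\sum_i\Big(\langle X_{a^i}\rangle-\tfrac12\langle X_{a^i}^2\rangle\Big)+\tfrac12\mathrm{Var}\,S+O((d\zeta)^3).$$

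The factors $\kappa_a$ cancel the first sum. The remainder is $O(\rho^3\Xi^3)$, which is at most $\Delta$ for large $C_0$. With $\tau_*=\tau e^{-5\Delta}=Z\kappa^d/2$, we obtain

$$\Big|\log\frac{\mathsf O}{2\tau_*}-\tfrac12\mathrm{Var}\,S\Big|\le\Delta.\tag{6}$$

Let $v=\sum_ia^i$. If $v=0$, then $S=0$ and $\mathsf O\le2\tau_*e^{\Delta}$.

**Step 4: The Gaussian does not erase a nonzero sum.** Suppose $v\ne0$, and put $z=\langle S\rangle$. Restrict the variance integral to $|\omega|\le\pi/\lambda$. There $w(\omega)\ge w(\pi/\lambda)$ and $G^{d-2}/Z\ge1/4$. Orthogonality of the cosines gives

$$\begin{aligned}\mathrm{Var}\,S&\ge\frac{w(\pi/\lambda)}4\int_{-\pi/\lambda}^{\pi/\lambda}\Big(\rho\sum_jv_j\cos(j\lambda\omega)-zG(\omega)\Big)^2d\omega\\&=\frac{\pi\,w(\pi/\lambda)}{4\lambda}\Big(2z^2+\rho^2\sum_j(v_j-zU)^2\Big).\end{aligned}$$

The last bracket is at least $\rho^2/4$. If $|z|U\le1/2$, this holds because some $v_j$ is a nonzero integer. Otherwise it follows from $2z^2\ge1/(2U^2)$ and $\rho U\le1$.

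Since $\pi^2/2<5$, we also have

$$\frac{\pi\,w(\pi/\lambda)}{\lambda}\ge\frac{e^{-M^2/8}\,e^{-5\mu^2/\lambda^2}}{20(\lambda+1/\lambda)}\ge\frac{e^{-M^2/8}}{20\,\Xi^{5}}.$$

Hence $\mathrm{Var}\,S\ge e^{-M^2/8}\rho^2/(320\,\Xi^5)$, which is at least $40\Delta$ for large $C_0$. By (6), $\mathsf O\ge2\tau_*e^{19\Delta}$.

**Step 5: One kernel for all tokens.** The ideal clean distribution $P_a$ depends on $a$, whereas a kernel has only one clean row. We realize all the $P_a$ approximately, as different groupings of a single row.

Let $\iota=\tau_*\Delta/(2d)$. Take a set $\Omega$ whose size $H$ is between one and two times $7m|A|e^{m\lambda}/\iota$. The vocabulary is the disjoint union $\{\mathtt{PAD}\}\cup A\cup\Omega$.

A token outside $A$ is kept with probability $1-\beta$, and is otherwise replaced by a uniform element of $\Omega$.

For $a\in A$, choose disjoint sets $\Omega_{a,j}\subseteq\Omega$, for $-m\le j\le m$, with

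$$HP_a(j)/\beta-2\le|\Omega_{a,j}|\le HP_a(j)/\beta.$$

They fit inside $\Omega$ by Step 1. Choose rationals $g_j\ge0$ with $e^{j\lambda}-1/H\le g_j\le e^{j\lambda}$ and $g_0=1$. Row $a$ gives probability $\beta g_j/H$ to each element of $\Omega_{a,j}$, and puts its remaining mass on $a$. Its mass on $\Omega$ is at most $\beta$.

In the pair of rows $(\mathtt{PAD},a)$, merge each $\Omega_{a,j}$ into the outcome $j$. Merge $\mathtt{PAD}$ and the unused part of $\Omega$ into the clean private outcome. The likelihood ratio is constant on each merged set, so merging changes no overlap, including in products. Each of the two merged distributions differs from its ideal counterpart, in total variation, by at most

$$\frac{2(2m+1)e^{m\lambda}+1}{H}\le\iota.$$

Tokens outside $A$ do not help the attacker. Their rows share the measure $\beta\,\mathrm{Unif}(\Omega)$ with the clean row, so their overlap curves are at least $\beta\min(1,e^t)$. For $a\in A$, the common support lies in $\Omega$, which has mass at most $\beta$ under both rows. Its curve is therefore at most $\beta\min(1,e^t)$. By Lemma 3.1(b), the smallest overlap among all attacks is attained in $A^d$.

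Finally, mix every row with the uniform distribution on the vocabulary, using a rational weight in $[\iota/2,\iota]$. This makes the kernel positive and moves each row by at most $\iota$.

**Step 6: The two cases.** Rounding and mixing together change each error of a test by at most $2d\iota=\tau_*\Delta$.

Suppose $\sum_ia^i=0$. The two ideal product distributions are exchanged by sending $j\mapsto-j$ in each coordinate, swapping the private outcomes, and sending $x\mapsto\mu-x$. The likelihood-ratio test with threshold one and fair tie-breaking therefore has both errors equal to $\mathsf O/2\le\tau_*e^\Delta$. In the actual instance, both its errors are at most $\tau_*(e^\Delta+\Delta)\le\tau$. This proves case 1.

If there is no zero $d$-sum, Steps 4 and 5 show that every overlap is at least

$$2\tau_*(e^{19\Delta}-\Delta)\ge2\tau_*e^{18\Delta}>2(1+\Delta)\tau.$$

This proves case 2.

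The construction needs $Z$, $\langle X_a\rangle$ and $\langle X_a^2\rangle$ only to inverse-polynomial accuracy in the stated parameters. Their integrands are $O(1/(1+\omega^2))$ and have polynomially bounded derivatives. Truncated Riemann sums therefore suffice. ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.3

**Proof of Theorem 4.2.** Set $\gamma=1/(15C_0)$. By (1), $E=O_d(\delta^{-\gamma}b^{3/2})$. Since $E\ge C_d$, taking $C_d$ large forces $\delta$ to be as small as we wish in terms of $d$.

Apply Lemma A.2 and Proposition A.3 with

$$s=\lfloor\gamma b\rfloor,\qquad \lambda=\mu/\sqrt s,\qquad \rho=\delta^{2/5},\qquad \beta=1/2,$$

so that $\Delta=\delta$. For small $\delta$ we have $s\ge\gamma b/2$, $U=2^s$, $(d+1)\lambda\le1$ and $R\le2\log\frac1{\delta\tau}$. We check the hypotheses of the proposition.

*Range.* Since $n\le Rb^{3/2}/(\mu C_d)$, for large $C_d$,

$$m\lambda\le(d+1)\lambda+\frac{3n\mu}{s^{3/2}}\le1+\frac{R}{4d}.\tag{7}$$

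*Amplitude.* By (1) and (7), $m\le4\sqrt s\,\delta^{-\gamma}$ and $\lambda+1/\lambda\le2\sqrt s\,\delta^{-\gamma}$. Also, $Ue^{\mu^2/\lambda^2}=(2e)^s\le(2d/\delta)^{2\gamma}$. Thus $\Xi\le\delta^{-5\gamma}$ for small $\delta$. It follows that $\rho\le\delta^{1/3}\le\Xi^{-C_0}$ and $\rho\Xi\le\delta^{1/5}$.

*Mass.* By (7), $e^{m\lambda/2}\le e^{1/2}(2d/\delta)^{1/(8d)}\tau^{-1/(4d)}$. Hence $3\rho\Xi e^{m\lambda/2}\le\tau^{-1/(4d)}$ for small $\delta$. The left side of (3) is then at most

$$2\,\big(2/\Phi(-M/2)\big)^{1/d}\,\tau^{3/(4d)}.$$

This is at most $1/2$ when $\tau\le1/C_d$ and $C_d$ is large.

The proposition now gives the instance. Each of $|A|$, $1/\rho$, $1/\tau$ and $e^{m\lambda}$ is bounded by a fixed polynomial in $2^{n/d}$ and $e^R$. ∎

**Proof of Corollary 4.3.** Given a formula with $n$ clauses, take an index $k=\Theta_d(n)$ for which $E\ge C_dn$. Along an admissible sequence, $E\to\infty$ and (1) force $\delta\to0$. Thus $R/E=\mu/b^{3/2}\to0$, and $R=o(n)$.

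For large $n$, Theorem 4.2 produces an instance in time $2^{C_1n/d+o(n)}$, where $C_1$ does not depend on $d$. An algorithm with running time $|I|^{cd}\exp(o(E))$ would decide the formula in time

$$2^{C_1n/d+o(n)}+2^{cC_1n+o(n)}.$$

For $c=\alpha/(2C_1)$ and $d\ge1/c$, this contradicts ETH. ∎

### A.4 Proof of Theorem 4.4

The upper bound in (a) follows from Theorem 4.1, since $R$ and $b$ are $O(\log N)$.

For all three lower bounds, use Lemma A.2 and Proposition A.3 with

$$\rho=\Xi^{-C_0}e^{-m\lambda/2},\qquad q=\tau,\qquad \delta\in[\Delta/2,\Delta]\text{ rational}.$$

Since $\Xi\ge2d$, we have $3\rho\Xi e^{m\lambda/2}\le3\Xi^{-2}\le1/(2d)$.

In (a) and (b), take $\beta=1-1/(2d)$ and a fixed rational $\tau\le\Phi(-M/2)/8$. Then $\kappa\le4^{-1/d}\le1-1/d$, so (3) holds.

**(a)** Take $s=\lceil n^{2/5}\rceil$, $d=\max(2,\lceil n/s\rceil)$ and $\lambda=\mu/\sqrt s$. Then $m=O(s^{3/2})$ and $m\lambda=O(s)$. Moreover, $|A|$, $\Xi$ and $1/\rho$ are all $e^{O(s)}$. The construction takes time $e^{O(s)}$, and $\log^{5/2}N=O(n)$. A running time of $N^{o(\log^{3/2}N)}$ would therefore be $2^{o(n)}$.

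**(b)** Take $s=1$, $d=\max(2,n)$ and $\lambda=1/m$. Since $\mu=0$, the quantities $|A|$, $\Xi$ and $1/\rho$ are polynomial in $n$, and $m\lambda=1$. The reduction takes polynomial time, and $N=\mathrm{poly}(n)$.

**(c)** Take a large constant $d$, with $s=\lceil n^{2/5}\rceil$ and $\lambda=\mu/\sqrt s$. Choose a rational $\tau$, bounded below independently of $n$, for which

$$\beta(1-\eta/4)\le\kappa\le\beta(1-\eta/8).$$

Since $\Xi\to\infty$, condition (3) holds for large $n$. We have $\log(1/\delta)=O(s)$, so $E=O(n)$. The construction takes time $2^{O(n/d)+o(n)}$, and the lower bound follows as in Corollary 4.3.

It remains to compare the rows with the uniform kernel. That kernel keeps a token with probability $1-\beta$ and gives $\beta/(|\mathcal V|-1)$ to each other token.

Before the final mixing, each of our rows keeps its token with probability at least $1-\beta$. It also gives at least $\beta/H\ge\beta/(|\mathcal V|-1)$ to every element of $\Omega$, or to every element of $\Omega_{a,0}$ in the case of a row $a\in A$. As $n\to\infty$, we have $H/|\mathcal V|\to1$ and

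$$|\Omega_{a,0}|/H=\kappa/\beta+o(1)\ge1-\eta/4-o(1).$$

The mixing weight also tends to zero. Each row is therefore within $\eta/4+o(1)$ of the corresponding uniform row in total variation. ∎

### A.5 From the Decision to the Radius

For a text pair $(P,Q)$, equation (5) expresses the hybrid overlap as

$$e^{-\mu^2/8}\sum_{z:\,P(z)Q(z)>0}\sqrt{P(z)Q(z)}\;\mathbb Ee^{-|u_z+\mu W|/2},\qquad u_z=\log\frac{Q(z)}{P(z)}.$$

For $\mu\in[0,M+1]$, each expectation is $\Theta(e^{-|u_z|/2})$ and is Lipschitz in $\mu$ with constant $O(e^{-|u_z|/2})$. The logarithm of the overlap is therefore $O(1)$-Lipschitz in $\mu$.

In case 2 of Proposition A.3, every overlap thus remains above $2\tau$ at $\mu+c'\delta$, for a small constant $c'>0$. The certified radius is then at least $\epsilon+c'\delta\sigma$. In case 1, radius $\epsilon$ is not certified, and hence neither is any larger radius.
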